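# Quadratic bounds for the exchange algorithm on potentials, with linear or supermodular objective

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

**A)** Let $X=\{0,1,\dots,n\}$, $n\ge1$, and let $E$ be a set of arcs on $X$. We study the problem

$$\text{maximize } L(t)\quad\text{subject to}\quad t_j-t_i\le q_e\ \ (e=(i,j)\in E),\qquad t_0=0. \tag{1}$$

It is assumed throughout to be feasible and to have a finite maximum.

For linear $L$, the note [1] passes from one spanning tree of tight restraints to another by exchanging an arc. Starting at a "minimax" vertex, it shows by perturbation that finitely many exchanges lead to an optimal tree. It gives no bound on their number.

An exchange is a simplex pivot. We call it *improving* if the entering variable has strictly positive reduced cost. Degenerate exchanges are counted like all others.

**THEOREM 1.** *Let $L$ be linear. From every feasible tree, an optimal tree can be reached by at most*

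$$\Big\lfloor \frac{(n+1)^2}{4}\Big\rfloor+n+(n-1)\ln(n+1)$$

*improving exchanges. For every $n$ there are an instance, with a restraint for every ordered pair, and a starting tree that need at least $\lfloor (n-1)^2/4\rfloor$ of them.*

The worst case is therefore $n^2/4+O(n\log n)$, with the exact leading coefficient.

**B)** A quadratic bound also holds for a much larger class of objectives. A function $c$ on the subsets of a finite set $G$ is *supermodular* if $c(\emptyset)=0$ and $c(S\cup S')+c(S\cap S')\ge c(S)+c(S')$. For $u\in\mathbb R^G$, list $G$ so that $u_{i_1}\ge u_{i_2}\ge\cdots$, and put

$$\hat c(u)=\sum_r u_{i_r}\big(c(\{i_1,\dots,i_r\})-c(\{i_1,\dots,i_{r-1}\})\big).$$

This is the concave Lovász extension of $c$. We allow any objective

$$L(t)=\sum_G \hat c_G(t^G),\qquad t^G_i=t_i+d^G_i\quad(i\in G). \tag{2}$$

Here $G$ runs over a finite family of nonempty subsets of $X$, each with its own supermodular function $c_G$ and shift $d^G$. Singletons give the linear forms. Another admissible term is the completion cost $-w\max_{i\in G}(t_i+d_i)$, with $w\ge0$.

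Problem (1) then becomes the linear program (3) of §2, which has a variable for every nonempty proper subset of every $G$. For the single set $G=X$ with zero shift, its dual is the minimum cost submodular flow problem of Edmonds and Giles [9], with uncapacitated arcs and a finite set function. Arc capacities correspond to further sets of size two. The role of the trees is taken by the *chain bases* of §2.

**THEOREM 2.** *Let $L$ have the form (2). From every feasible chain basis of (3), an optimal basis can be reached through chain bases by at most*

$$\sum_G\binom{|G|}{2}+\frac72\,(n+1)^2$$

*improving simplex pivots.*

For $G=X$ this gives $4(n+1)^2$ pivots in a program with more than $2^n$ variables. By Theorem 1, the quadratic term cannot be lowered in order.

Both proofs choose the exchanges with the help of an optimal potential. The theorems bound the length of a simplex path. They do not give a faster way of finding the optimum.

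**C)** Balinski [4] proved the sharp bound $(a-1)(b-1)$ for the diameter of dual $a\times b$ transportation polyhedra, without regard to an objective. His result is the source of our lower bound. Improving paths of quadratic length were obtained for special objectives by Balinski and Rispoli [5] and by Adler and Cosares [2]. For arbitrary networks, Borgwardt, Finhold and Hemmecke [7] bound the diameter by $\min\{n|E|,(n+1)^3/6\}$.

Orlin, Plotkin and Tardos [11] give a dual simplex strategy with $O(n^2\log n)$ pivots on uncapacitated networks and $O(|E|^2\log n)$ on capacitated ones; see also [3]. Unlike ours, their strategy does not use the optimum. For submodular flows, Barahona and Cunningham [6] developed a simplex method on the side of the flows. We know of no published polynomial pivot bound for (3) with general $c_G$.

Keeping the arcs that are tight at the target is a device of [7]. The summits and pits below adapt the minimax condition of [1] to contracted sets of nodes. The lattice operations on potentials are standard in discrete convex analysis [10].

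## 2. THE CHAIN BASES.

**A)** We use the following form of Edmonds's greedy theorem [8]. Fix any ordering $i_1,i_2,\dots$ of $G$, and let $x$ be the vector of successive increments of $c$ along it. Then $\hat c(u)\le x\cdot u$ for all $u$, with equality when $u$ is nonincreasing along the ordering. Moreover, $\hat c(u)$ is the maximum of $c(G)z+\sum_S c(S)y_S$ over the representations $u=z1_G+\sum_S y_S1_S$ with $y\ge0$.

Hence (1) with objective (2) is the linear program

$$\begin{aligned}
\text{maximize }\ &\sum_G\Big(c_G(G)z_G+\sum_S c_G(S)\,y_{G,S}\Big)\\
\text{subject to }\ &t_j-t_i+s_e=q_e &&(e=(i,j)\in E),\\
&t_i+d_i^G=z_G+\sum_{S\ni i}y_{G,S} &&(i\in G),\\
&t_0=0,\qquad s,y\ge0,
\end{aligned}\tag{3}$$

where $S$ runs over the nonempty proper subsets of $G$.

By adding a multiple of $t_0$ to $L$, we may assume $\sum_G c_G(G)=0$. Then $L$ is unchanged when a constant is added to $t$, and we drop the normalization $t_0=0$.

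Write $\vee,\wedge$ for the coordinatewise maximum and minimum. Both preserve the restraints. Applying supermodularity to the level sets of two potentials $u,v$ and integrating gives

$$L(u\vee v)+L(u\wedge v)\ge L(u)+L(v). \tag{4}$$

**B)** A *chain basis* consists of a set $T\subseteq E$ and an ordered partition of each $G$ into *levels*. The following graph is required to be a tree. Its nodes are the elements of $X$ and the levels. Its edges are the arcs of $T$ and the edges joining each level to its elements.

The basis determines $t$ up to a constant: the arcs of $T$ are tight, and $t^G$ is constant on each level of $G$. It is *feasible* if $t$ satisfies all restraints and $t^G$ is nonincreasing along the levels.

In (3), the basic variables are $t$, $z$, the $s_e$ with $e\notin T$, and the $y_{G,S}$ for which $S$ is an initial union of levels. Such a $y_{G,S}$ is the gap between two consecutive levels. The value of the basic solution is $L(t)$. When all the $G$ are singletons, a chain basis is just a spanning tree of tight restraints.

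An *exchange* begins by deleting an arc $(i,j)$ from $T$, or by cutting a level into two consecutive levels. The tree falls into two sides. Let $C$ be the side containing $i$, or the earlier of the two new levels, and let $D$ be the other. Raise $t$ on $C$ until one of the following happens.

- An arc from $D$ to $C$ becomes tight. Add it to $T$.
- A level in $C$ reaches the preceding level, which lies in $D$. Unite the two.

This is the simplex pivot of (3) in which the corresponding $s_e$ or $y_{G,S}$ enters. Its reduced cost is the rate at which $L$ grows. If that rate is positive, the motion stops, because $L$ is bounded.

**C)** We may assume that *every feasible chain basis is nondegenerate*. Indeed, the right-hand sides $(q,d)$ for which the starting basis is feasible form a full-dimensional cone. Choose a generic point of it close to the given data.

Every basis feasible for the new data is then feasible for the old, and reduced costs do not depend on $(q,d)$. So improving exchanges for the new data are improving exchanges for the old. Finally, a nondegenerate basis whose potential is optimal has no positive reduced cost, so it is an optimal basis for both.

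From now on, $t^G$ is therefore strictly decreasing along the levels.

## 3. THE FUNCTION $L$ AND ITS SUMMITS.

**A)** Let $t$ be the potential of a feasible chain basis and $\tau$ an optimal potential. Call $h=t-\tau$ the *height*.

Divide each level into *atoms*, the classes of equal height, and list them by increasing height. This orders the atoms of each $G$. If $S$ is the union of the atoms preceding $a$, the *weight* of $a$ is

$$x(a)=c_G(S\cup a)-c_G(S).$$

By supermodularity, it does not decrease when $S$ grows.

An arc $(i,j)\in T$ is tight for $t$ and satisfied by $\tau$, so $h_j\ge h_i$. Call it *horizontal* if $h_j=h_i$. Join two nodes of $X$ if they lie in a common atom or are the ends of a horizontal arc. The resulting connected components are the *blocks*. The height is constant on each block. The weight $x(B)$ of a block, or of a set of blocks, is the sum of the weights of its atoms. The total weight is zero.

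A *link* is either a nonhorizontal arc of $T$, or a pair of consecutive atoms in one level, directed from the earlier to the later. The links form a directed tree on the blocks, and **every link goes strictly upward in height**.

To *release* a link is to make the exchange that deletes that arc, or cuts the level between those atoms. The side $C$ contains the tail of the link, and the reduced cost is $x(C)$.

If $u-t$ is constant on each block, the greedy theorem, applied to orderings that refine those of the atoms, gives

$$L(u)\le L(t)+\sum_B x(B)\,(u-t)_B. \tag{5}$$

**B)** An *inversion* is a triple $(G,i,j)$ with $t_i^G>t_j^G$ and $\tau_i^G\le\tau_j^G$. It satisfies $h_i>h_j$. We call the block of $i$ its *upper end* and the block of $j$ its *lower end*. There are at most $\sum_G\binom{|G|}2$ inversions.

A block is *high* if it has negative weight and is not a lower end. It is *low* if it has positive weight and is not an upper end. A *summit* is a high block with no outgoing link. A *pit* is a low block with no incoming link. Summits and pits are the *extremes*.

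There is a symmetry that interchanges the two kinds: negate $t,\tau,d$, reverse the arcs, and replace $c_G(S)$ by $c_G(G\setminus S)-c_G(G)$. It preserves the value of the objective, negates heights and weights, and reverses links. We therefore give proofs for summits only.

**PROPOSITION 1.** *Suppose $t$ is not optimal. Then some block has negative weight. Let $\alpha$ be the greatest height of such a block. The potential $\tau'=\tau\vee(t-\alpha)$ is optimal. Replacing $\tau$ by $\tau'$ creates no inversion and changes the blocks only by merging. If no blocks merge, then a summit exists afterwards and every former extreme remains one.*

*Proof.* If no weight were negative, all would be zero, and (5) would give $L(\tau)\le L(t)$.

Put $u=\tau\wedge(t-\alpha)$. Blocks above height $\alpha$ have nonnegative weight, so (5) gives

$$L(u)\le L(t)-\sum_B x(B)\max(h_B-\alpha,0)\le L(t).$$

By (4), $L(\tau')\ge L(\tau)+L(t)-L(u)\ge L(\tau)$. Since $\tau'$ is feasible, it is optimal.

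If $t_i^G>t_j^G$ and $\tau_i^G>\tau_j^G$, the same strict inequality holds for $\tau'$. So no inversion is created.

The new height is $\min(h,\alpha)$. Thus horizontal arcs stay horizontal, and the new atoms are unions of consecutive old ones. Blocks can only merge, and a block that does not merge keeps its weight and its links.

If no blocks merge, former extremes therefore remain extremes. A block of negative weight now has maximum height. It is neither a lower end nor the tail of a link, so it is a summit. ∎

We call this replacement of $\tau$, and its mirror image for pits, a *truncation*.

**C)** The *region* of a summit $R$ is the smallest set $A$ of blocks that contains $R$ and has the following property: a high block belongs to $A$ whenever it has exactly one outgoing link and that link ends in $A$. The *load* of $R$ is the number of links ending in $A$, including those inside $A$.

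Regions and loads of pits are defined symmetrically, with low blocks and with the links reversed. Let $k$ be the number of blocks and $p$ the number of extremes.

**PROPOSITION 2.**

a) *Some link entering the region of a summit from outside has an improving release. The same holds for some link leaving the region of a pit.*

b) *If $p\ge2$, some extreme has load at most $1+(k-2)/p\le k/2$.*

*Proof.* a) The region $A$ is a subtree, no link leaves it, and $x(A)<0$. Each component of the rest of the tree is attached by one link entering $A$. The weights of these components add up to $-x(A)>0$. So one of them, $C$, has $x(C)>0$.

b) The regions are disjoint. Indeed, high and low blocks are distinct, and a block in the region of a summit determines that summit by following its unique outgoing links.

A link is counted in two loads only if it goes from the region of a pit to the region of a summit. After each region is shrunk to a point, such links form a forest on $p$ points. The loads therefore add up to at most $(k-1)+(p-1)$. ∎

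## 4. ALGORITHM.

**A)** The procedure keeps a feasible chain basis and an optimal potential $\tau$. Put

$$\kappa=k+\#\{\text{blocks that are lower ends}\}+\#\{\text{blocks that are upper ends}\}.$$

0) Start from the given basis, with any optimal $\tau$.

1) If $t$ is optimal, stop. Otherwise, as long as there is no summit or no pit, make the corresponding truncation.

2) Choose an extreme $R$ of least load.

3) Release a link given by Proposition 2a for the current region of $R$. Repeat until $\kappa$ decreases or $R$ ceases to be an extreme. Then return to 1).

The exchanges made in one execution of step 3 form a *run*.

**REMARKS.**

1) Step 1 ends. By Proposition 1, each truncation either merges blocks or supplies the missing kind of extreme without destroying the other kind. Thus $p\ge2$ in step 2.

2) Truncations change only $\tau$. They involve no exchange.

3) For linear $L=\sum c_it_i$, with $c_0=-\sum_{i\ge1}c_i$, there are no inversions and $\kappa=k$. The weight of a block is the sum of its coefficients, and the test $x(C)>0$ is the sign test of [1].

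**B)** We next determine what an exchange can alter.

**LEMMA 1.** *Releasing a link, with sides $C$ and $D$, creates no inversion and changes the blocks only by merging. Let $B$ be a block that does not merge.*

a) *The number of outgoing links of $B$ does not fall, except through the loss of the released link.*

b) *If $B$ was not a lower end, its weight does not decrease. If in addition $B\subseteq C$, then afterwards none of its outgoing links ends in $D$.*

*Suppose further that no blocks merge.*

c) *Every link that now joins two blocks of $D$ was a link before.*

d) *At most one block of $D$ gains an incoming link. It gains only one, and only if an inversion disappears.*

*Proof.* No horizontal arc is deleted and no atom is cut. Each block lies on one side, so blocks can only merge. A level is cut only between atoms, and its earlier part has the larger values of $\tau^G$. So no inversion is created.

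If the exchange ends by adding an arc, that arc goes from $D$ to $C$. The order of the atoms is unchanged, and all the assertions follow.

Otherwise it unites a level $\Lambda_D$ in $D$ with the following level $\Lambda_C$ in $C$. Their atoms are interleaved in order of decreasing $\tau^G$. Atoms with equal values of $\tau^G$ are united, which merges their blocks.

An atom that had a successor in its level still has one. This gives a).

The set of predecessors of an atom $a$ can lose an element only if $a\subseteq\Lambda_C$ and some $i\in\Lambda_D$ has $\tau_i^G\le\tau_a^G$. In that case the block of $a$ was a lower end. So if $B$ was not a lower end, the predecessor sets of its atoms can only grow, and its weight does not decrease. Moreover, an atom of $B$ in $\Lambda_C$ then comes after all of $\Lambda_D$, so its successor is not in $D$. This gives b).

Two atoms of $\Lambda_D$ that are consecutive after interleaving were consecutive before. This gives c).

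Only the first atom of $\Lambda_D$ can go from having no predecessor in its level to having one. That requires an atom of $\Lambda_C$ with larger $\tau^G$, hence an inversion, which has now disappeared. This gives d). ∎

**LEMMA 2.** *A truncation, or an exchange of step 3, does not increase $\kappa$. The number of extremes afterwards that were not extremes before is at most the decrease of $\kappa$. If $L$ is linear, an exchange of step 3 never increases $p$.*

*Proof.* The first assertion holds because blocks only merge and no inversion is created.

Let $B$ be a summit after the operation. Suppose it has not merged and was not a lower end before. By Proposition 1 or Lemma 1b its weight has not decreased, so it was high. It had no outgoing link, except possibly the released one.

However,

$(*)$ *the released link is never the only outgoing link of a high block.*

Indeed, in a run at a summit, such a block would belong to the region, whereas the released link enters the region from outside. In a run at a pit, the tail of the released link is low.

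So $B$ was already a summit. Every new summit has therefore either been formed by merging or just ceased to be a lower end. The mirror statement holds for pits. Each of these occurrences accounts for a separate unit in the decrease of $\kappa$.

Now let $L$ be linear. An exchange merges at most two blocks, one on each side, and their weights add. Suppose the merged block is a summit. One of its two parts has negative weight, and so was high. Any outgoing link of that part, other than the released one, would still leave the merged block. By $(*)$, that part was a summit.

Thus every extreme after the exchange contains an extreme from before, and $p$ does not increase. ∎

**LEMMA 3.** *The number of exchanges in a run is at most the initial load of $R$ plus the number of inversions that disappear during the run.*

*Proof.* Let $R$ be a summit, and consider an exchange after which the run continues. Then $\kappa$ is unchanged, so no blocks merge and no block ceases to be a lower end. By Lemma 1b, every block that is high afterwards was high before.

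Let $A$ and $A'$ be the regions of $R$ before and after the exchange. We have $A\subseteq D$, and we claim that $A'\subseteq A$.

Every block of $A'$ reaches $R$ along links whose tails are high. By Lemma 1b, none of these links goes from $C$ to $D$. Hence $A'\subseteq D$.

If $A'\not\subseteq A$, some block $B\in A'\setminus A$ has its unique outgoing link ending in $A\cap A'$. By Lemma 1c, this link existed before. The released link has its tail in $C$, so by Lemma 1a the block $B$ had no other outgoing link. As $B$ was high, it belonged to $A$. This contradiction proves the claim.

The released link ended in $A$. By Lemma 1d, the load therefore falls by at least one, unless an inversion disappears, in which case it does not rise. By Proposition 2a the load is at least one before every exchange. The lemma follows. ∎

**C)** *Proof of Theorem 2.* Put $N=n+1$. Initially $\kappa\le3N$ and $p\le N$. At most $3N$ runs end with a decrease of $\kappa$.

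Every other run destroys the extreme $R$ and, by Lemma 2, creates none. So it lowers $p$. By the same lemma, all increases of $p$ add up to at most $3N$. There are therefore at most $4N$ runs of this second kind.

By Proposition 2b, each of these at most $7N$ runs starts with load at most $N/2$. Inversions are never created. By Lemma 3, the total number of exchanges is at most

$$\frac72N^2+\sum_G\binom{|G|}2 .$$

The procedure stops only at an optimal potential, and by §2C the final basis is optimal. ∎

**D)** *Proof of the upper bound in Theorem 1.* For $k\ge1$ and $p\ge0$, put

$$\Psi(k,p)=\sum_{j=2}^{k}\Big\lfloor\frac j2\Big\rfloor+\sum_{j=2}^{p}\Big\lfloor1+\frac{k-2}{j}\Big\rfloor .$$

This is nonnegative and nondecreasing in each argument.

For $k\ge2$ we have $\Psi(k-1,p+1)\le\Psi(k,p)$. Indeed, the first sum loses $\lfloor k/2\rfloor$, and the second gains at most one term, which is no larger. Since $\kappa=k$ here, Lemma 2 shows that truncations do not increase $\Psi$.

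There are no inversions. By Proposition 2b and Lemma 3, a run that starts with values $k,p$ has at most

$$\Big\lfloor1+\frac{k-2}p\Big\rfloor\le\Big\lfloor\frac k2\Big\rfloor$$

exchanges. By Lemma 2, neither $k$ nor $p$ increases during the run, and one of them decreases. If $k$ decreases, $\Psi$ falls by at least $\lfloor k/2\rfloor$. If $p$ decreases, it falls by at least $\lfloor1+(k-2)/p\rfloor$. In both cases the fall of $\Psi$ is at least the length of the run.

The total number of exchanges is thus at most

$$\Psi(N,N)\le\Big\lfloor\frac{N^2}4\Big\rfloor+(N-1)+(N-2)\ln N .\qquad ∎$$

**E)** *Proof of the lower bound in Theorem 1.* We use the classical staircase instance, which attains Balinski's bound [4].

Let $a=\lfloor N/2\rfloor$ and $b=N-a$. Take nodes $u_1,\dots,u_a,v_1,\dots,v_b$ and the restraints

$$t(v_j)-t(u_i)\le-ij .$$

Two restraints $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$ cannot both be tight. If they were, adding the restraints $(i,j')$ and $(i',j)$ would give $(i-i')(j-j')\ge0$.

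The $a+b-1$ arcs of a feasible tree therefore form a monotone lattice path from $(1,1)$ to $(a,b)$. Such a path has one cell for each value of $i+j$. An exchange replaces one cell and keeps its neighbours on the path. So it changes $\sum i$, taken over the cells, by exactly one.

The path through $(1,b)$ is feasible, with $t(u_i)=(i-1)b$ and $t(v_j)=-j$. The path through $(a,1)$ is feasible, with $t(u_i)=i$ and $t(v_j)=a-aj$. Let $L$ be the sum of $t(v_j)-t(u_i)$ over the cells of the second path. That path is then the only optimal tree.

The values of $\sum i$ for the two paths differ by $(a-1)(b-1)=\lfloor(n-1)^2/4\rfloor$. At least that many exchanges are needed from the first path.

Finally, give every remaining ordered pair a bound larger than all potential differences at the vertices of this system. An improving exchange moves between two such vertices, so none of the added arcs ever enters. The lower bound is unchanged. ∎

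**CONCLUDING REMARK.** The paths constructed here may start at any vertex, and they need not stay in the minimax set of [1]. The bounds do not improve when $E$ is sparse. We have not determined whether a number of improving exchanges nearly linear in $|E|$ always suffices.

## REFERENCES

[1] Note on the restricted potential problem, treated by semitensions and $(A,B)$-minimax points. Universidad Nacional del Sur, Bahía Blanca; communicated to the UMA in 1971, received December 1972. (The copy consulted shows neither title nor author.)

[2] I. Adler and S. Cosares, *Advantageous properties of dual transhipment polyhedra*, SIAM J. Discrete Math. 3 (1990), 157–167.

[3] R. D. Armstrong and Z. Jin, *A new strongly polynomial dual network simplex algorithm*, Math. Programming 78 (1997), 131–148.

[4] M. L. Balinski, *The Hirsch conjecture for dual transportation polyhedra*, Math. Oper. Res. 9 (1984), 629–633.

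[5] M. L. Balinski and F. J. Rispoli, *Signature classes of transportation polytopes*, Math. Programming 60 (1993), 127–144.

[6] F. Barahona and W. H. Cunningham, *A submodular network simplex method*, Math. Programming Study 22 (1984), 9–31.

[7] S. Borgwardt, E. Finhold and R. Hemmecke, *Quadratic diameter bounds for dual network flow polyhedra*, arXiv:1408.4184.

[8] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69–87.

[9] J. Edmonds and R. Giles, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math. 1 (1977), 185–204.

[10] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[11] J. B. Orlin, S. A. Plotkin and É. Tardos, *Polynomial dual network simplex algorithms*, Math. Programming 60 (1993), 255–276.
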